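\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=2.7cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\delbar}{\bar{\partial}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The universal approximation theorem for deep\\ real and complex neural networks without biases}
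\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions can be approximated, locally uniformly, by neural networks \emph{without biases} of fixed depth and arbitrary width. The activation function $\sigma$ may be any continuous function on $\R$ or $\CC$ that is not a polynomial and, in the complex case, is neither holomorphic nor antiholomorphic. For real networks with at least two hidden layers and complex networks with at least three, we describe the closure of the network class by explicit equations. These come from the identities $\sigma(\lambda z)=\mu\,\sigma(z)$ satisfied by the activation and, for certain self-similar $\sigma$, from one further linear recurrence. In particular, at these depths a continuous function can be approximated if and only if it can be interpolated on every finite set. We deduce a characterization of the continuous activations whose bias-free networks are universal, up to the rotational symmetries of $\sigma$ and a possibly forced zero at the origin. If any depth is universal, then three hidden layers suffice over $\R$ and four over $\CC$. All four depth bounds are optimal.
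\end{abstract}

\section{Introduction}

For neural networks with biases, the continuous activation functions $\sigma$ that allow universal approximation at a fixed depth are known. Over $\R$, only polynomials fail, and one hidden layer is enough \cite{Leshno}. Over $\CC$, Voigtlaender \cite{Voigtlaender} showed that the polynomials in $z,\bar z$, the holomorphic functions and the antiholomorphic functions fail. All other activations succeed with two hidden layers, and they succeed with one unless $\sigma$ is polyharmonic.

Many networks in use have no biases. They are left out in image denoisers \cite{Mohan} and in some large language models \cite{PaLM}. For complex-valued networks there is a structural reason to omit them. A main motivation for these networks is that they can respect the phase of their input, through activations such as the modReLU \cite{Arjovsky} that satisfy $\sigma(e^{it}z)=e^{it}\sigma(z)$. A bias-free network inherits this property, whereas additive biases generally destroy it.

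The proofs in \cite{Leshno,Voigtlaender} depend on the biases throughout: translations are used to mollify $\sigma$ and to move to a point where a given derivative does not vanish. The statements change as well. Bias-free $\tanh$ networks are odd, and bias-free ReLU networks are positively homogeneous. This raises two questions. Are inherited symmetries of this kind the only new obstruction? And how many layers are needed to approximate everything that they allow? We answer both for all continuous activation functions.

\subsection{The results in a nutshell}

Let $\KK\in\{\R,\CC\}$, $\KK^*=\KK\setminus\{0\}$ and $\TT=\{\lambda\in\KK:|\lambda|=1\}$. Throughout, $\sigma:\KK\to\KK$ is \emph{continuous and non-constant}, and the input dimension $d\in\N$ is arbitrary. Let $\NN_0^d$ be the space of $\KK$-linear forms on $\KK^d$. The bias-free networks with $L$ hidden layers form the space
\[
 \NN_L^d:=\operatorname{span}_\KK\{\sigma\circ\Phi:\Phi\in\NN_{L-1}^d\}.
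\]
Closures refer to locally uniform convergence. We call $\sigma$ \emph{exceptional} if it is a polynomial (in $z$ and $\bar z$ when $\KK=\CC$), or if $\KK=\CC$ and $\sigma$ is holomorphic or antiholomorphic.

The \emph{symmetry group} of $\sigma$ is
\[
 G:=\{\lambda\in\KK^*:\text{there is }\chi(\lambda)\in\KK^*\text{ with }\sigma(\lambda z)=\chi(\lambda)\,\sigma(z)\text{ for all }z\in\KK\}.
\]
Its subgroup of rotations is $\Gamma:=G\cap\TT$. A symmetry passes through a second layer only if $\chi(\lambda)$ is again a symmetry. We therefore put $G_0:=\KK^*$, $\chi_0:=\mathrm{id}$, and
\[
 G_L:=\{\lambda\in G_{L-1}:\chi_{L-1}(\lambda)\in G\},\qquad \chi_L:=\chi\circ\chi_{L-1}:G_L\to\KK^*.
\]
Then $G=G_1\supset G_2\supset\dots\supset\Gamma$. By induction, $\NN_L^d$ is contained in
\[
 E_L^d:=\bigl\{f\in C(\KK^d;\KK): f(\lambda z)=\chi_L(\lambda)f(z)\text{ for }\lambda\in G_L,\text{ and }f(0)=0\text{ if }\sigma(0)=0\bigr\}.
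\]

One further constraint can occur. Suppose that $G_{L-1}/\Gamma$ is infinite cyclic, let $\lambda_0$ represent a generator, and set $\omega:=\chi_{L-1}(\lambda_0)$. We call the depth $L$ \emph{resonant} if the dilates $\sigma(\omega^j\,\cdot)$, $j\in\N_0$, are linearly dependent; this does not depend on the choice of $\lambda_0$. In that case, let
\begin{equation}\label{eq:resonance}
 \sum_{j=0}^m c_j\,\sigma(\omega^jz)\equiv0,\qquad c_j\in\KK,\quad c_m=1,
\end{equation}
be the relation with minimal $m$. If $G_{L-1}/\Gamma$ is not infinite cyclic, then $L$ is not resonant.

Our main result says that there are no other constraints once the depth reaches
\[
 L_\R:=2,\qquad L_\CC:=3.
\]

\begin{theorem}\label{thm:closure}
Let $\sigma$ be continuous and not exceptional, and let $L\ge L_\KK$.
\begin{enumerate}[label=\alph*)]
\item If $L$ is not resonant, then $\overline{\NN_L^d}=E_L^d$.
\item If $L$ is resonant, then $\overline{\NN_L^d}=\bigl\{f\in E_L^d:\sum_{j=0}^m c_jf(\lambda_0^jz)\equiv0\bigr\}$.
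\item In both cases, a continuous $f:\KK^d\to\KK$ lies in $\overline{\NN_L^d}$ if and only if on each finite subset of $\KK^d$ it agrees with some element of $\NN_L^d$.
\end{enumerate}
For $L=L_\KK-1$, there is a non-exceptional $\sigma$ for which a) and c) fail already when $d=1$.
\end{theorem}

For the common activation functions, two layers are enough over both fields. Recall that $\sigma:\CC\to\CC$ is \emph{polyharmonic} if it is smooth and $\Delta^n\sigma\equiv0$ for some $n$.

\begin{theorem}\label{thm:two}
Let $\sigma$ be continuous and not exceptional, with $\chi(G)\subset G$. If $\KK=\CC$, assume also that $\sigma$ is not polyharmonic. Then $\overline{\NN_L^d}=E_L^d$ for every $L\ge2$.
\end{theorem}

The theorem gives, for instance, the following closures for all $L\ge2$.
\begin{center}\small
\begin{tabular}{llll}
\hline
$\KK$ & $\sigma$ & $G$ & all continuous $f$ with\\ \hline
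$\R$ & logistic, softplus & $\{1\}$ & (no condition)\\
$\R$ & GELU, SiLU & $\{1\}$ & $f(0)=0$\\
$\R$ & $\tanh$, $\sin$ & $\{\pm1\}$ & $f(-z)=-f(z)$\\
$\CC$ & $\tanh(\Re z)+i\tanh(\Im z)$ & $\{\pm1,\pm i\}$ & $f(iz)=if(z)$\\
$\CC$ & $(\Re z)_++i(\Im z)_+$ & $(0,\infty)$ & $f(tz)=tf(z)$ for $t>0$\\
$\CC$ & $(|z|-1)_+\,z/|z|$, \ $z/(1+|z|)$, \ $ze^{i|z|^2}$ & $\TT$ & $f(e^{it}z)=e^{it}f(z)$ for $t\in\R$\\ \hline
\end{tabular}
\end{center}

Rotational symmetries persist at every depth, while scaling symmetries may die out. Let $U_L^d$ be defined like $E_L^d$, with $\Gamma$ in place of $G_L$. We call $\NN_L^d$ \emph{universal} if its closure is $U_L^d$. For $\Gamma=\{1\}$, this means that all continuous functions can be approximated, subject only to $f(0)=0$ if $\sigma(0)=0$.

\begin{theorem}\label{thm:universal}
For continuous non-constant $\sigma$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
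\item $\NN_L^d$ is universal for some $L\in\N$;
\item $\sigma$ is not exceptional, and $G_{L_\KK}=\Gamma$;
\item $\NN_L^d$ is universal for all $L\ge3$ if $\KK=\R$, and for all $L\ge4$ if $\KK=\CC$.
\end{enumerate}
Neither of the numbers in iii) can be lowered.
\end{theorem}

\begin{corollary}\label{cor:special}
Let $\sigma$ be continuous and non-constant.
\begin{enumerate}[label=\alph*)]
\item $\NN_L^d$ is dense in $C(\KK^d;\KK)$ for some $L$ if and only if $\sigma$ is not exceptional, $\sigma(0)\neq0$, and $\sigma(\lambda\,\cdot)\ne\sigma$ for all $\lambda\in\TT\setminus\{1\}$. Then every $L\ge L_\KK$ works.
\item Let $\KK=\CC$ and $\sigma(z)=h(|z|)\,z/|z|$. Then $\NN_L^d$ is dense, for some $L$, in the continuous functions with $f(e^{it}z)=e^{it}f(z)$ if and only if none of the following holds: $\sigma$ is a polynomial in $z,\bar z$; $h(r)=c\,r^s$ with $c,s\in\CC$; $h(qr)\equiv\mu\,h(r)$ for some $q>1$ and $\mu\in\CC^*$ with $\log_q|\mu|$ rational. Then every $L\ge3$ works.
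\end{enumerate}
\end{corollary}

\begin{rem*}
These results are qualitative and give no bounds on the width. We do not treat discontinuous activations or describe the closure for $L=1$. For complex networks with $L=2$, we describe it only under the hypotheses of Theorem~\ref{thm:two}.
\end{rem*}

\subsection{Related work}

\paragraph{Networks with biases}
Leshno, Lin, Pinkus and Schocken \cite{Leshno} stress that their characterization is false without biases. Shallow networks with restricted biases are discussed in \cite{Hornik,Pinkus}. Our starting point is \cite{Voigtlaender}, from which we take the exceptional classes and the idea of analyzing a complex network through the monomials $z^a\bar z^b$ that it can approximate. Closed affine invariant subspaces of $C(\CC)$ had been studied earlier by Sternfeld and Weit \cite{SternfeldWeit}. Later work on complex networks covers approximation rates \cite{GeuchenVoigtlaender} and bounded width \cite{GeuchenJahnMatt}, in both cases with biases.

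\paragraph{Bias-free and equivariant networks}
The closest earlier results concern the ReLU. Tang et al.\ \cite{Tang} showed that bias-free ReLU networks with two hidden layers approximate all continuous positively homogeneous functions. Bamberger, Heckel and Krahmer \cite{Bamberger} proved that one layer is not enough, and determined the activations that produce exactly this class. Their approximation statement corresponds to the case $\KK=\R$, $G=(0,\infty)$, $\chi=\mathrm{id}$ of Theorem~\ref{thm:two}. The construction uses $\|x\|_1$ as a substitute for a bias, which relies on the homogeneity of the ReLU. In work on equivariant networks, such as \cite{Yarotsky,Pacini}, a group is prescribed and built into the architecture. Here the weights are unconstrained, and the group is determined by $\sigma$.

\paragraph{Functions operating on function spaces}
De Leeuw and Katznelson \cite{deLeeuwKatznelson} proved a Stone--Weierstra\ss{} theorem for spaces that contain the constants and are closed under composition with a non-affine function. Spaces without constants were considered by Briem \cite{Briem}. Closure under composition amounts to unbounded depth, so such results do not apply to $\NN_L^d$.

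\subsection{Structure of this article}

Section~\ref{sec:mellin} introduces a calculus for dilation invariant spaces on the half-line. Section~\ref{sec:ideas} outlines the argument, and Section~\ref{sec:proofs} contains the proofs and the examples showing optimality. Two proofs are postponed to the appendix.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $|u|$ for the Euclidean norm. A \emph{monomial} on $\CC^N$ is a function $Y(u)=u^\alpha\bar u^\beta$; it has \emph{degree} $|\alpha|+|\beta|$ and \emph{frequency} $|\alpha|-|\beta|\in\Z$. A monomial on $\R^N$ is a function $u^\alpha$; its frequency is the parity of its degree, taken in $\{0,1\}$. In both cases, a monomial of frequency $k$ satisfies $Y(\lambda u)=\lambda^kY(u)$ for $\lambda\in\TT$. The positive degrees that occur at frequency $k$ form the set
\[
 P_k:=\{n\in\N:n\ge|k|,\ n\equiv k \bmod 2\}.
\]
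Over $\CC$, the symbols $\partial,\delbar$ denote Wirtinger derivatives. Over $\R$, $\partial$ is the ordinary derivative.

\section{The Mellin calculus and dilation invariant spaces}\label{sec:mellin}

Let $C_0$ be the space of continuous $h:[0,\infty)\to\CC$ with $h(0)=0$, with the topology of locally uniform convergence. Its continuous linear functionals are given by compactly supported complex measures. A subspace $R\subset C_0$ is \emph{invariant} if it is closed and $h(t\,\cdot)\in R$ for all $h\in R$ and $t\ge0$. As $h(t\,\cdot)$ depends continuously on $t$, the function $r\mapsto\int h(tr)\,d\mu(t)$ then lies in $R$ for each such measure $\mu$.

Let $M$ be the commutative algebra of complex Borel measures on $(0,1]$ under multiplicative convolution. For $\nu\in M$, put
\[
 (\nu*h)(r):=\int h(tr)\,d\nu(t),\qquad \widehat\nu(s):=\int t^s\,d\nu(t)\quad(\Re s\ge0).
\]
The first formula defines an action of $M$ on $C_0$ by continuous operators that preserve every invariant space. The \emph{Mellin transform} $\nu\mapsto\widehat\nu$ is injective and multiplicative, and $\nu*r^s=\widehat\nu(s)\,r^s$.

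We use three classical facts; see \cite[Theorems 15.26 and 19.2]{Rudin} and \cite[Chapter 8]{Hoffman}. Here $\Lambda\subset\N$, and $H^2,H^\infty$ are the Hardy spaces of the half-plane $\Re s>0$.
\begin{itemize}
\item (M\"untz) If $\sum_{n\in\Lambda}1/n=\infty$, then $\{r^n:n\in\Lambda\}$ spans a dense subspace of $C_0$. Otherwise its closed span contains no $r^n$ with $n\in\N\setminus\Lambda$. The sum diverges if $\Lambda$ has positive upper density.
\item (Paley--Wiener) $H^2$ consists of the Laplace transforms of the functions in $L^2(0,\infty)$.
\item (Blaschke) If $\sum_{n\in\Lambda}1/n<\infty$, then $B_\Lambda(s):=\prod_{n\in\Lambda}\frac{n-s}{n+s}$ is holomorphic for $\Re s>-1$, is bounded by $1$ for $\Re s\ge0$, and has modulus $1$ on $i\R$. If $F\in H^\infty$ vanishes on $\Lambda$, then $F/B_\Lambda\in H^\infty$.
\end{itemize}

Given $P\subset\N$, call $\nu\in M$ \emph{$P$-admissible} if $\widehat\nu$ is a non-zero rational function whose zeros in $\Re s>0$ are simple and lie in $P$. The \emph{core} of an invariant space $R$, relative to $P$, is
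\[
 R^\flat:=\bigcap_{\nu\ P\text{-admissible}}\overline{\nu*R}\ \subset R.
\]
Since $\nu*r^s=\widehat\nu(s)r^s$, we have
\begin{equation}\label{eq:powers}
 r^s\in R,\quad \Re s>0,\quad s\notin P\qquad\Longrightarrow\qquad r^s\in R^\flat.
\end{equation}
The following dichotomy is proved in Appendix~\ref{app:core}. It requires no regularity at the origin, which is why we can treat all continuous activations.

\begin{proposition}\label{prop:core}
Let $R\subset C_0$ be invariant and $P\subset\N$. If $R^\flat=\{0\}$, then $R$ is the closed span of those $r^n$, $n\in P$, that it contains.
\end{proposition}

\section{The main proof ideas}\label{sec:ideas}

\paragraph{Averaging over the weights}
Let $S$ be the closed span of the dilates of $\sigma$. It decomposes into frequencies $k$, and the radial profiles at frequency $k$ form an invariant space $R_k$. Averaging a neuron over its weights produces functions $(\nu*h)(|u|)\,Y(u/|u|)$, where $Y$ is any monomial of frequency $k$ and $\nu$ depends on $Y$. This is a relative of the classical multiplier formulas for cosine transforms \cite{Rubin}. We show that $\nu$ is always $P_k$-admissible. Thus a profile in the core of $R_k$ can be combined with \emph{every} angular part of frequency $k$.

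\paragraph{If some core is non-zero}
We then obtain $0\ne\tau\in S$ such that one layer approximates $\tau(u_0)\,\varphi(u_1/u_0,\dots,u_N/u_0)$ for all bounded continuous $\varphi$. Quotients of networks of depth $L-1$ separate the orbits of $G_{L-1}$. Hence layer $L$ can form partitions of unity on the orbit space, and the approximation problem becomes local.

\paragraph{If all cores vanish}
By Proposition~\ref{prop:core}, $S$ is then spanned by monomials, possibly by a very sparse set of them. Composition adds their frequencies and degrees. We show that after two or three layers, each allowed frequency occurs with a set of degrees of positive upper density, so that M\"untz's theorem applies.

\paragraph{If $\sigma$ is self-similar}
If $G\ne\Gamma$, then $\KK^*/G$ is compact, and $\sigma$ has a Fourier expansion in homogeneous functions. Apart from monomials, each of these has its profile in a core. At a resonant depth, they yield only finitely many modes along each orbit of $G_{L-1}$, which accounts for the recurrence in Theorem~\ref{thm:closure}.

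\section{Proofs}\label{sec:proofs}

Fix $d$. To treat both fields together, we let $V_L$ be the closed \emph{complex} span of $\NN_L^d$ in $C(\KK^d;\CC)$, and we write $E_L,U_L$ for the complex-valued versions of $E_L^d,U_L^d$. For $\KK=\R$, the numbers $\chi_L(\lambda)$ and $c_j$ are real, so the stated results follow by taking real parts.

Let $S_N$ be the closed complex span of $\NN_1^N$, and let $S:=S_1$. The space $S_N$ is invariant under linear substitutions, and it contains $u\mapsto\tau(w^Tu)$ for $\tau\in S$ and $w\in\KK^N$. Each $\KK$-valued element of $V_{L-1}$ is a limit of networks. Hence, by continuity,
\begin{equation}\label{eq:compose}
 \Psi\in S_N,\quad f_1,\dots,f_N\in V_{L-1}\ \KK\text{-valued}\qquad\Longrightarrow\qquad\Psi(f_1,\dots,f_N)\in V_L.
\end{equation}
For $L\ge1$, the space $V_L$ contains the constant $\sigma(0)$. When proving $E_L\subset V_L$, it will therefore suffice to consider functions that vanish at the origin. (If $\sigma(0)\ne0$, then $\chi\equiv1$, so $E_L$ contains the constants.)

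For a frequency $k$ and $h\in C_0$, put $h^{[k]}(z):=h(|z|)(z/|z|)^k$, with value $0$ at $0$. Then
\[
 R_k:=\{h\in C_0:h^{[k]}\in S\}
\]
is invariant, and $R_k^\flat$ denotes its core relative to $P_k$. For $\tau\in S$, the constant $\tau(0)$ and the averages $\int_\TT(\tau(\lambda z)-\tau(0))\lambda^{-k}d\lambda$ lie in $S$. By Fej\'er's theorem, or by splitting into even and odd parts if $\KK=\R$, the space $S$ is thus the closed span of $\sigma(0)$ and the functions $h^{[k]}$ with $h\in R_k$.

\subsection{The symmetry groups}

The proof of the first lemma is given in Appendix~\ref{app:groups}.

\begin{lemma}\label{lem:groups}
The $G_L$ are closed subgroups of $\KK^*$ containing $\Gamma$, the $\chi_L$ are continuous homomorphisms, and $\chi(\Gamma)\subset\Gamma$. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $G\ne\Gamma$, then $\sigma(0)=0$, and $|\chi(\lambda)|=|\lambda|^\gamma$ on $G$ for some $\gamma>0$.
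\item If $G_{L+1}=G_L$, then $G_{L'}=G_L$ for all $L'\ge L$.
\item If $G_L=\Gamma$ for some $L$, then $G_{L_\KK}=\Gamma$.
\item If $L\ge L_\KK$ and $G_L\ne G_{L-1}$, then $G_{L-1}/\Gamma$ is infinite cyclic.
\end{enumerate}
\end{lemma}

Next we show that networks distinguish different orbits, even up to a common factor.

\begin{lemma}\label{lem:separate}
Let $L\in\N_0$ and $z\in\KK^d\setminus\{0\}$. Then $\{\Phi(z):\Phi\in\NN_L^d\}=\KK$. If $z'\in\KK^d$ and $c\in\KK^*$ satisfy $\Phi(z')=c\,\Phi(z)$ for all $\Phi\in\NN_L^d$, then $z'\in G_Lz$.
\end{lemma}

\begin{proof}
Both claims are clear for $L=0$, and the first follows by induction since $\sigma\not\equiv0$. For the second, consider the subspace $\{(\Phi(z),\Phi(z')):\Phi\in\NN_{L-1}^d\}$ of $\KK^2$. Its elements $(t,t')$ satisfy $\sigma(t')=c\,\sigma(t)$. Since $\sigma$ is not constant, it is a proper subspace. By the first claim it is a line $\{(t,c't):t\in\KK\}$. Thus $\sigma(c't)\equiv c\,\sigma(t)$, which forces $c'\ne0$ and $c'\in G$. By induction, $z'=\lambda z$ with $\lambda\in G_{L-1}$. Then $\chi_{L-1}(\lambda)=c'\in G$, so $\lambda\in G_L$.
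\end{proof}

For a closed subgroup $H\subset\KK^*$ and a continuous homomorphism $\eta:H\to\CC^*$, call $f$ \emph{$\eta$-equivariant} if $f(\lambda z)=\eta(\lambda)f(z)$ for $\lambda\in H$. Let $C_\eta$ be the space of continuous $\eta$-equivariant $f:\KK^d\to\CC$ with $f(0)=0$. The Weierstra\ss{} theorem, followed by averaging over $\Gamma$, shows:
\begin{equation}\label{eq:weier}
 \text{the non-constant monomials in }U_L\text{ span a dense subspace of }\{f\in U_L:f(0)=0\}.
\end{equation}
The group $H$ acts properly on $\KK^d\setminus\{0\}$, so the orbit space $X_H$ is locally compact and Hausdorff. Let $D(H)$ consist of the elements of $C_c(X_H)$, viewed as $H$-invariant functions on $\KK^d$ with value $0$ at the origin.

\begin{lemma}\label{lem:module}
Let $V\subset C(\KK^d;\CC)$ be a closed subspace. Suppose that for each $z\ne0$ there is a continuous $\eta$-equivariant $g$ with $g(z)\ne0$ and $D(H)\,g\subset V$. Then $C_\eta\subset V$.
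\end{lemma}

\begin{proof}
Let $f\in C_\eta$ and $\varphi\in D(H)$. Cover the support of $\varphi$ in $X_H$ by finitely many sets $\{g_i\ne0\}$, with $g_i$ as in the hypothesis, and take a subordinate partition of unity $\varphi_i\in D(H)$. Then $\varphi\varphi_if/g_i\in D(H)$, so
\[
 \varphi f=\sum_i(\varphi\varphi_if/g_i)\,g_i\in V.
\]
If $H\not\subset\TT$, every orbit meets a fixed compact spherical shell. Then $X_H$ is compact, and we take $\varphi=1$ on $X_H$. If $H\subset\TT$, we let $\varphi$ run through radial cut-offs increasing to $1$ on $\KK^d\setminus\{0\}$. Since $f(0)=0$, we get $\varphi f\to f$.
\end{proof}

\subsection{Activations with a non-zero core}

\begin{lemma}\label{lem:angular}
Let $h\in R_k^\flat$ and $N\ge2$. Let $Y$ be a continuous function on the unit sphere of $\KK^N$ with $Y(\lambda u)=\lambda^kY(u)$ for $\lambda\in\TT$. Then $u\mapsto h(|u|)\,Y(u/|u|)$ belongs to $S_N$.
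\end{lemma}

\begin{proof}
By the Weierstra\ss{} theorem and averaging over $\TT$, we may assume that $Y(u)=u^\alpha\bar u^\beta$ is a monomial of frequency $k$, with $\beta=0$ if $\KK=\R$. Put $p=|\alpha|$, $q=|\beta|$ and $\ell=p+q$. By the definition of the core, it suffices to find a $P_k$-admissible $\nu$ such that
\begin{equation}\label{eq:angular}
 (\nu*h)(|u|)\,Y(u/|u|)\in S_N\qquad\text{for all }h\in R_k.
\end{equation}

\medskip\noindent\textbf{Step 1} \emph{(Constructing $\nu$).}
Let $\rho(w)=(1-|w|^2)_+^{\kappa}$ on $\KK^N$. Integrating out all coordinates but one gives $\rho_1(z)=c\,(1-|z|^2)_+^m$, where $c>0$ and $m=\kappa+\frac{N-1}2\dim_\R\KK$. Choose $\kappa>\ell$ such that $m\in\N$. For smooth $\tau:\KK\to\CC$ and $u\ne0$, integration by parts and the rotation invariance of $\rho$ give
\begin{align*}
 \int_{\KK^N}(\partial^\alpha\delbar^\beta\rho)(w)\,\tau(w^Tu)\,dw
 &=(-1)^\ell\,Y(u)\int_\KK\rho_1(z)\,(\partial^p\delbar^q\tau)(|u|z)\,dz\\
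 &=Y(u/|u|)\int_\KK(\partial^p\delbar^q\rho_1)(z)\,\tau(|u|z)\,dz.
\end{align*}
By approximation, the outer expressions agree for every continuous $\tau$. For $\tau=h^{[k]}\in S$, the left-hand side is an element of $S_N$ vanishing at $0$. This proves \eqref{eq:angular}, where $\nu$ is the image of the measure $(\partial^p\delbar^q\rho_1)(z)(z/|z|)^k\,dz$ under $z\mapsto|z|$.

\medskip\noindent\textbf{Step 2} \emph{(Admissibility).}
For $\Re s>\ell$, we may integrate by parts to get
\[
 \widehat\nu(s)=(-1)^\ell\int_\KK\rho_1(z)\;\partial^p\delbar^q\bigl[|z|^s(z/|z|)^k\bigr]\,dz.
\]
If $\KK=\CC$, put $x=(s-\ell)/2$. Since $k=p-q$, the derivative in the integral equals $|z|^{2x}\prod_{j=1}^p(x+j)\prod_{j=1}^q(x+j)$. The beta integral then gives
\[
 \widehat\nu(s)=c'\,\frac{\prod_{j=1}^p(x+j)\prod_{j=1}^q(x+j)}{\prod_{j=1}^{m+1}(x+j)},\qquad c'\ne0.
\]
If $\KK=\R$, then $k\equiv\ell\bmod 2$, the derivative equals $|z|^{s-\ell}\prod_{j=0}^{\ell-1}(s-j)$, and
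\[
 \widehat\nu(s)=c'\,\frac{\prod_{j=0}^{\ell-1}(s-j)}{\prod_{j=0}^{m}(s-\ell+1+2j)},\qquad c'\ne0.
\]
These identities extend to $\Re s>0$ by analytic continuation. Since $m>\ell$, in both cases the zeros left after cancellation are the integers $n\equiv k\bmod2$ with $|k|\le n<\ell$, and they are simple. Hence $\nu$ is $P_k$-admissible.
\end{proof}

\begin{proposition}\label{prop:local}
Let $0\ne h\in R_k^\flat$, $\tau:=h^{[k]}$ and $L\ge2$. Suppose that $\eta:G_{L-1}\to\CC^*$ is a continuous homomorphism with
\[
 \tau(\chi_{L-1}(\lambda)\,t)=\eta(\lambda)\,\tau(t)\qquad\text{for all }\lambda\in G_{L-1},\ t\in\KK.
\]
Then $C_\eta\subset V_L$.
\end{proposition}

\begin{proof}
\textbf{Step 1} \emph{(For bounded continuous $\varphi_0:\KK^N\to\CC$, the function $\tau(u_0)\,\varphi_0(u/u_0)$, extended by $0$ for $u_0=0$, belongs to $S_{N+1}$).}
First let $\varphi_0$ have compact support. For $\eps>0$, the function
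\[
 Y_\eps(u_0,u)=(u_0/|u_0|)^k\,\varphi_0\bigl(u/(\eps u_0)\bigr)
\]
extends continuously by zero to $\KK^{N+1}\setminus\{0\}$. It is invariant under positive scalars and has frequency $k$. Lemma~\ref{lem:angular} and the substitution $u\mapsto\eps u$ show that
\[
 h\bigl(|(u_0,\eps u)|\bigr)\,(u_0/|u_0|)^k\,\varphi_0(u/u_0)\in S_{N+1}.
\]
Now let $\eps\to0$. For general $\varphi_0$, multiply $\varphi_0$ by a compactly supported cut-off with values in $[0,1]$ that equals $1$ on the ball of radius $n$. For $|u|\le A$, this affects only points with $|u_0|\le A/n$. As $\tau(0)=0$, the error tends to zero locally uniformly.

\medskip\noindent\textbf{Step 2} \emph{(For $\Phi\in\NN_{L-1}^d$ and $\varphi\in D(G_{L-1})$, we have $\varphi\cdot(\tau\circ\Phi)\in V_L$).}
Let $\Omega=\{\Phi\ne0\}$. The function $\varphi$ is continuous on $\Omega$: if $G_{L-1}=\Gamma$, it vanishes near the origin, and otherwise $0\notin\Omega$ by Lemma~\ref{lem:groups}\,a). The functions
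\[
 \varphi_0(\Phi_1/\Phi,\dots,\Phi_N/\Phi),\qquad N\in\N,\quad\Phi_j\in\NN_{L-1}^d,\quad\varphi_0\text{ bounded and continuous},
\]
form a unital self-adjoint algebra $\mathcal A$ on $\Omega$. Step 1 and \eqref{eq:compose} give $\mathcal A\cdot(\tau\circ\Phi)\subset V_L$, where the products are extended by zero. By Lemma~\ref{lem:separate}, two points of $\Omega$ that $\mathcal A$ does not separate lie in one $G_{L-1}$-orbit, so $\varphi$ takes the same value at both.

Let $Q\subset\KK^d$ be compact and $\delta>0$. The Stone--Weierstra\ss{} theorem yields $a\in\mathcal A$ with $|a-\varphi|\le\delta$ on $Q\cap\{|\Phi|\ge\delta\}$. After composing with the projection onto a disc, we also have $|a|\le\|\varphi\|_\infty$ on $\Omega$. Hence
\[
 \sup_Q|(a-\varphi)\cdot(\tau\circ\Phi)|\le\delta\sup_Q|\tau\circ\Phi|+2\|\varphi\|_\infty\sup_{|t|\le\delta}|\tau(t)|,
\]
which tends to zero with $\delta$.

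\medskip\noindent\textbf{Step 3} \emph{(Conclusion).}
Each $\tau\circ\Phi$ is $\eta$-equivariant. Given $z\ne0$, Lemma~\ref{lem:separate} provides $\Phi$ with $\tau(\Phi(z))\ne0$. Now Lemma~\ref{lem:module} applies.
\end{proof}

\subsection{Activations spanned by monomials}

\begin{proposition}\label{prop:monomial}
Let $\sigma$ be non-exceptional, with $R_k^\flat=\{0\}$ for all $k$. Then $G=\Gamma$, and $V_L=E_L$ for all $L\ge L_\KK$. If $\KK=\CC$ and $\sigma$ is not polyharmonic, then also $V_2=E_2$.
\end{proposition}

\begin{proof}
\textbf{Step 1} \emph{(Frequencies and degrees).}
By Proposition~\ref{prop:core}, $S$ is the closed span of the monomials $z^a\bar z^b$ that it contains, with $b=0$ if $\KK=\R$. Let $\Lambda$ be the set of their pairs $(k,n)$ of frequency and degree. It is infinite, since $\sigma$ is not a polynomial. A number $\lambda\in\KK^*$ lies in $G$ exactly when all these monomials take the same value at $\lambda$. As different degrees occur, $G=\Gamma$, and so $E_L=U_L$.

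If $\KK=\CC$, let $g\Z$, $g\ge0$, be the group generated by the differences of the frequencies in $\Lambda$, and let $k_0$ be any of these frequencies. Then $\Gamma=\{\lambda\in\TT:\lambda^g=1\}$ and $\chi(\lambda)=\lambda^{k_0}$. A non-constant monomial thus lies in $E_L$ if and only if its frequency lies in $k_0^L+g\Z$.

Let $\Lambda_L$ be the set of pairs $(k,n)$ such that monomials on $\KK^d$ of frequency $k$ and degree $n$ exist and all belong to $V_L$. Suppose $z^a\bar z^b\in S$. Expanding $(w^Tu)^a(\overline{w^Tu})^b$ as a polynomial in $w,\bar w$ shows that $S_N$ contains all $u^\alpha\bar u^\beta$ with $|\alpha|=a$ and $|\beta|=b$. In particular $\Lambda\subset\Lambda_1$, and \eqref{eq:compose} gives
\begin{equation}\label{eq:products}
 f_1\cdots f_a\,\overline{f_{a+1}}\cdots\overline{f_{a+b}}\in V_{L+1}\qquad\text{for }\KK\text{-valued }f_i\in V_L.
\end{equation}
Taking monomials for the $f_i$, and reading frequencies modulo $2$ if $\KK=\R$, we obtain
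\begin{equation}\label{eq:slots}
 (k_i,n_i)\in\Lambda_L\ \ (1\le i\le a+b)\qquad\Longrightarrow\qquad\Bigl(\sum_{i\le a}k_i-\sum_{i>a}k_i,\ \sum_in_i\Bigr)\in\Lambda_{L+1}.
\end{equation}
We say that the \emph{outer monomial} $z^a\bar z^b$ has $a$ \emph{plain slots} and $b$ \emph{conjugate slots}, which are filled with elements of $\Lambda_L$.

\medskip\noindent\textbf{Step 2} \emph{(Two reductions).}
First, $V_L=E_L$ implies $V_{L+1}=E_{L+1}$. Indeed, fix a non-constant $z^a\bar z^b\in S$. Given $z\neq 0$, choose $f\in\NN_L^d$ with $f(z)\ne0$. For real-valued $\varphi\in D(\Gamma)$ we have $\varphi f\in E_L=V_L$, so $\varphi f^a\bar f^b\in V_{L+1}$ by \eqref{eq:products}. Lemma~\ref{lem:module} gives the claim.

Second, $V_L=E_L$ holds if for every frequency $m$ of a non-constant monomial in $E_L$,
\begin{equation}\label{eq:density}
 \{n:(m,n)\in\Lambda_L\}\quad\text{has positive upper density.}
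\end{equation}
Indeed, let $Y\in E_L$ be a monomial of frequency $m$ and degree $\ell\ge1$. For $n\ge\ell$ in the above set, $n-\ell$ is even, and so $|z|^nY(z/|z|)=|z|^{n-\ell}Y(z)\in V_L$. M\"untz's theorem gives $Y\in V_L$, and \eqref{eq:weier} applies.

In the remaining steps, the constants $c>0$ and those implied by $O(\cdot)$ do not depend on the outer monomial.

\medskip\noindent\textbf{Step 3} \emph{($\KK=\R$ and $L=2$).}
Choose degrees $n_1\ne n_2$ in $\Lambda$, of different parity if possible. For each degree $n_*$ in $\Lambda$, \eqref{eq:slots} produces the degrees $n_*n_1+j(n_2-n_1)$, $0\le j\le n_*$, in $\Lambda_2$. They are $O(n_*)$. If $n_1,n_2$ have different parity, each parity occurs at least $n_*/2$ times. Otherwise $\Gamma=\{\pm1\}$, only one parity occurs in $E_2$, and all these degrees have it. This proves \eqref{eq:density}.

\medskip\noindent\textbf{Step 4} \emph{($\KK=\CC$, $\min\{a,b\}$ is unbounded over the monomials in $S$, and $L=2$).}
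Take a sequence of outer monomials with $\min\{a,b\}\to\infty$, and write $x_*=(k_*,n_*)=(a-b,a+b)$. Let $x_0=(k_0,n_0)\in\Lambda$ be a fixed element, specified below, and let $m\in k_0^2+g\Z$.

Fill all slots with $x_0$, which gives frequency $k_0k_*$. Then put $x_*$ itself into $|k_0|$ slots: conjugate ones if $k_0\ge0$, and plain ones otherwise. The frequency changes by $-k_0(k_*-k_0)$ and becomes $k_0^2$. Next write $m-k_0^2$ as a finite sum of terms $\pm(k-k_0)$ with $(k,n)\in\Lambda$. For each term, put $(k,n)$ into one further slot, plain or conjugate according to the sign. The frequency is now $m$, the degree is $O(n_*)$, and all but $O(1)$ slots still contain $x_0$.

It remains to find a fixed move on the slots containing $x_0$ that preserves the frequency, changes the degree, and can be repeated $cn_*$ times. This gives $cn_*$ distinct degrees of size $O(n_*)$, and hence \eqref{eq:density}.

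Suppose first that $\Lambda$ lies on a line. Along it, $a$ and $b$ are affine functions that both tend to infinity, so $\min\{a,b\}\ge cn_*$. Choose $x_0,x_1\in\Lambda$ of different degrees. The move replaces $x_0$ by $x_1$ in one plain and one conjugate slot.

Otherwise, choose non-collinear $x_i=(k_i,n_i)\in\Lambda$, $i=0,1,2$, labeled so that $k_1\le k_0\le k_2$. Then $k_1<k_2$. Among the slots of the more numerous kind, the move replaces $k_2-k_1$ copies of $x_0$ by $k_2-k_0$ copies of $x_1$ and $k_0-k_1$ copies of $x_2$. This preserves the frequency. It changes the degree, because $x_0$ is not a convex combination of $x_1$ and $x_2$.

\medskip\noindent\textbf{Step 5} \emph{($\KK=\CC$, $\min\{a,b\}$ is bounded, and $L=3$).}
Now a fixed power of $\Delta=4\partial\delbar$ annihilates all monomials in $S$. It therefore annihilates $\sigma$ as a distribution, and $\sigma$ is polyharmonic by elliptic regularity. So only $L\ge3$ is claimed in this case.

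The frequencies in $\Lambda$ are unbounded in modulus. Since $\sigma$ is neither antiholomorphic nor holomorphic, some outer monomial has a plain slot and some outer monomial has a conjugate slot. Varying a single slot shows that the frequencies in $\Lambda_2$ are unbounded above and below, and that their differences generate a group containing $g\Z$. As $V_2\subset E_2$, they all lie in $k_0^2+g\Z$. Since $n\ge|k|$ on $\Lambda_2$ and $k$ is unbounded in both directions, $\Lambda_2$ does not lie on a line.

We can thus choose non-collinear $x_i=(k_i,n_i)\in\Lambda_2$, $1\le i\le r$, such that the $k_i$ take both signs and their differences generate $g\Z$. There are then integers $p_i>0$ and $v_i$ with
\[
 \sum p_ik_i=0,\qquad\sum v_i=\sum v_ik_i=0,\qquad\sum v_in_i\ne0.
\]
Put $t=\sum p_i$. Choose a sequence of outer monomials having a fixed number $b_0$ of slots of one fixed kind, and $A\to\infty$ slots of the other kind, with $A$ in a fixed residue class modulo $t$. Their frequencies are $\epsilon(A-b_0)$, with a fixed sign $\epsilon$. Let $A_0$ be the first value of $A$, and let $m\in k_0^3+g\Z$. Since also $\epsilon(A_0-b_0)k_1\in k_0^3+g\Z$, there are integers $e_i$, possibly negative, with
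\[
 \sum e_i=A_0,\qquad\epsilon\Bigl(\sum e_ik_i-b_0k_1\Bigr)=m.
\]
For large $A$ and integers $0\le j\le cA$, the integers $e_i+p_i(A-A_0)/t+jv_i$ are non-negative and have sum $A$. Fill the $A$ slots with these numbers of copies of the $x_i$, and the other $b_0$ slots with $x_1$. The frequency is $m$, and different $j$ give different degrees, all of size $O(A)$. This proves \eqref{eq:density} for $L=3$.
\end{proof}

Together, the two propositions settle every depth at which no symmetry is lost.

\begin{theorem}\label{thm:stable}
Let $\sigma$ be non-exceptional, $L\ge2$ and $G_L=G_{L-1}$. If $\KK=\CC$ and $L=2$, assume that $\sigma$ is not polyharmonic. Then $V_L=E_L$.
\end{theorem}

\begin{proof}
If all cores vanish, use Proposition~\ref{prop:monomial}. Otherwise choose $0\ne h\in R_k^\flat$. Like every element of $S$, the function $h^{[k]}$ is $\chi$-equivariant. Since $\chi_{L-1}(G_{L-1})\subset G$, Proposition~\ref{prop:local} applies with $\eta=\chi_L$.
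\end{proof}

Theorem~\ref{thm:two} follows, since $\chi(G)\subset G$ implies $G_L=G$ for all $L\ge1$.

\subsection{Self-similar activations and the main theorems}

The optimality claims are deferred to Section~\ref{sub:examples}.

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
For $\Phi\in\NN_{L-1}^d$ and $\lambda_0,\omega$ as in the definition of resonance, we have $\Phi(\lambda_0^jz)=\omega^j\Phi(z)$. At a resonant depth, \eqref{eq:resonance} therefore gives
\begin{equation}\label{eq:recurrence}
 \sum_{j=0}^mc_jf(\lambda_0^jz)\equiv0\qquad\text{for all }f\in V_L.
\end{equation}
So in a) and b) only the inclusions ``$\supset$'' remain. If $G_L=G_{L-1}$, they follow from Theorem~\ref{thm:stable}. Assume now that $G_L\ne G_{L-1}$. By Lemma~\ref{lem:groups}, the group $G_{L-1}/\Gamma$ is infinite cyclic, $\sigma(0)=0$, and $|\chi(\lambda)|=|\lambda|^\gamma$ with $\gamma>0$. Fix $\lambda_0$ and $\omega$ as above.

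\medskip\noindent\textbf{Step 1} \emph{(The Fourier expansion of $\sigma$).}
Since $G\not\subset\TT$, the group $\KK^*/G$ is compact. Unitary characters of closed subgroups of $\KK^*$ extend to $\KK^*$, so $\chi$ extends to a continuous homomorphism $\psi_0:\KK^*\to\CC^*$. Every such extension has the form
\[
 \psi(z)=|z|^s(z/|z|)^k\qquad\text{with }\Re s=\gamma,
\]
and we set $\psi(0)=0$. The quotients $\psi/\psi_0$ are exactly the characters of $\KK^*/G$. The continuous function $\sigma/\psi_0$ on this group has the Fourier coefficients $a_\psi=\int_{\KK^*/G}\sigma/\psi$. Let $\Sigma=\{\psi:a_\psi\ne0\}$. Then $\Sigma\subset S$, because
\[
 a_\psi\,\psi(z)=\int_{\KK^*/G}\frac{\sigma(\lambda z)}{\psi(\lambda)}\,d\lambda.
\]

\medskip\noindent\textbf{Step 2} \emph{($\Sigma$ contains no monomial).}
Suppose that it does. If $\KK=\R$, then $\chi(\lambda)=\lambda^a\in G$, so $G_2=G_1$. If $\KK=\CC$, then $\chi(\lambda)=\lambda^a\bar\lambda^b$, so $G_2=\{\lambda\in G:\bar\lambda^b\in G\}$. For $\lambda\in G_2$ we have $\chi(\lambda)\in G$ and $\overline{\chi(\lambda)}^{\,b}=(\bar\lambda^b)^a\lambda^{b^2}\in G$. Thus $\chi(G_2)\subset G_2$, that is, $G_3=G_2$. In both cases, Lemma~\ref{lem:groups}\,b) contradicts $G_L\ne G_{L-1}$.

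Hence each $\psi\in\Sigma$ has $s\notin P_k$, and $r^s\in R_k^\flat$ by \eqref{eq:powers}. As $\psi$ is multiplicative, Proposition~\ref{prop:local} applies with $\tau=\psi$ and $\eta=\psi\circ\chi_{L-1}$. This $\eta$ equals $\chi_L$ on $\Gamma$, and $\eta(\lambda_0)=\psi(\omega)$. With $\Xi:=\{\psi(\omega):\psi\in\Sigma\}$, we conclude that
\begin{equation}\label{eq:eigen}
 W_\xi:=\{f\in U_L:f(\lambda_0z)\equiv\xi f(z)\}\subset V_L\qquad\text{for all }\xi\in\Xi.
\end{equation}

\medskip\noindent\textbf{Step 3} \emph{(The resonant case).}
For a polynomial $p(x)=\sum p_jx^j$, the function $\sum p_j\sigma(\omega^j\,\cdot)/\psi_0$ has the Fourier coefficients $p(\psi(\omega))\,a_\psi$. It vanishes exactly when $p$ vanishes on $\Xi$. So $L$ is resonant if and only if $\Xi$ is finite, and then
\[
 \sum_{j=0}^m c_jx^j=\prod_{\xi\in\Xi}(x-\xi).
\]
The dilation $f\mapsto f(\lambda_0\,\cdot)$ is a linear operator on $U_L$. Since the above polynomial has simple roots, the solutions $f\in U_L$ of the recurrence form the sum of the eigenspaces $W_\xi$, $\xi\in\Xi$. By \eqref{eq:eigen}, this proves b).

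\medskip\noindent\textbf{Step 4} \emph{(The non-resonant case).}
Now $\Xi$ is infinite, and all its elements have modulus $|\lambda_0|^{\gamma^L}$. Let $Y\in U_L$ be a monomial of frequency $k$ and degree $\ell\ge1$. For $\xi\in\Xi$, choose $s_\xi$ with
\[
 |\lambda_0|^{s_\xi}(\lambda_0/|\lambda_0|)^k=\xi,\qquad\Re s_\xi=\gamma^L,\qquad0\le\Im s_\xi\le2\pi/\bigl|\log|\lambda_0|\bigr|.
\]
Then $|z|^{s_\xi}Y(z/|z|)\in W_\xi\subset V_L$. The $s_\xi$ have an accumulation point in $\Re s>0$. If a compactly supported measure $\mu$ annihilates all $r^{s_\xi}$, the holomorphic function $s\mapsto\int r^s\,d\mu$ thus vanishes on the whole half-plane. By the Hahn--Banach theorem, $r^\ell$ lies in the closed span of the $r^{s_\xi}$. Hence $Y\in V_L$, and \eqref{eq:weier} gives $E_L\subset U_L\subset V_L$. This proves a).

\medskip\noindent\textbf{Step 5} \emph{(Part c), for every $L\ge L_\KK$).}
The restrictions of the networks to a finite set form a finite-dimensional, hence closed, space. So every element of the closure can be interpolated. Conversely, a) and b) describe the closure by linear equations, each involving finitely many values of $f$. A continuous function that can be interpolated on every finite set satisfies all of them.
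\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If ii) holds and $L\ge L_\KK+1$, then $G_L=G_{L-1}=\Gamma$, and Theorem~\ref{thm:stable} gives $V_L=U_L$. So ii) implies iii), which implies i).

Assume i). Every character of $\Gamma$ has the form $\lambda\mapsto\lambda^k$, so $U_L$ contains a monomial, together with its products with radial cut-offs. Thus $U_L$ is infinite-dimensional and contains non-zero functions with compact support in $\KK^d\setminus\{0\}$. Such a support is not invariant under any $\lambda\notin\TT$. Hence $G_L=\Gamma$, and $G_{L_\KK}=\Gamma$ by Lemma~\ref{lem:groups}\,c). The exceptional activations are ruled out as in \cite{Leshno,Voigtlaender}. If $\sigma$ is a polynomial, then $V_L$ is finite-dimensional. If $\sigma$ is holomorphic or antiholomorphic, then each element of $V_L$ is holomorphic or antiholomorphic, so no non-zero element has compact support.
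\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:special}]
a) Density requires $\sigma(0)\ne0$. In that case $\chi\equiv1$ and $G=\Gamma$, and $U_L^d=C(\KK^d;\KK)$ if and only if $\Gamma=\{1\}$. Now use Theorem~\ref{thm:universal} for necessity and Theorem~\ref{thm:stable} for sufficiency.

b) Here $\Gamma=\TT$ and $\chi|_\TT=\mathrm{id}$, and $\sigma$ is exceptional only if it is a polynomial. The set $|G|$ of moduli of elements of $G$ consists of those $q>0$ for which $h(q\,\cdot)$ is a multiple of $h$. If $G\ne\Gamma$, then $G_2=\{\lambda\in G:|\lambda|^\gamma\in|G|\}$. Therefore $G_2\ne\Gamma$ holds in exactly two cases: $|G|=(0,\infty)$, which means $h(r)=c\,r^s$, or $|G|$ is infinite cyclic and $\gamma$ is rational. In both cases, $G_3=\{\lambda\in G:|\lambda|^\gamma,|\lambda|^{\gamma^2}\in|G|\}$ differs from $\Gamma$ as well, and Theorem~\ref{thm:universal} excludes universality. If $G_2=\Gamma$ and $\sigma$ is not a polynomial, Theorem~\ref{thm:stable} applies for all $L\ge3$.
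\end{proof}

\subsection{Optimality of the depth bounds}\label{sub:examples}

The first two examples concern Theorem~\ref{thm:closure}. In both, $d=1$, $G=\{1\}$, and no depth is resonant.

\begin{example}
Let $\KK=\R$ and $\sigma(x)=\sum_{j\ge1}x^{j^2}/(j^2)!$. Differentiating $\sigma(wx)$ at $w=0$ shows that $V_1$ is the closed span of the $x^{j^2}$. By M\"untz's theorem, $x^2\in E_1\setminus V_1$. On the other hand, let $x_1,\dots,x_r$ be distinct and non-zero. If $\sum_ia_ix_i^n=0$ for infinitely many even and infinitely many odd $n$, then all $a_i$ vanish, as one sees by considering the terms of largest modulus. So $x^2$ can be interpolated by $\NN_1^1$ on every finite set.
\end{example}

\begin{example}
Let $\KK=\CC$ and $\sigma(z)=|z|^2+F(z)$, where $F(z)=\sum_{j\ge0}z^{2^j}/(2^j)!$. On the unit circle, each $f\in\NN_1^1$ has its Fourier spectrum in $J=\{0,1,2,4,8,\dots\}$. Then $F\circ f$ has spectrum in $\N_0$, and $|f|^2$ has spectrum in $J-J$. Neither set contains $-5$, so $\bar z^5\in E_2\setminus V_2$.

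However, $S$ contains all $z^{2^j}$. If $2^j\le n\le2^{j+1}$, then $z^n$ is a product of $2^j$ factors equal to $z$ or $z^2$. Thus $z^n\in V_2$ for all $n\ge1$ by \eqref{eq:products}. So $\bar z^5$ can be interpolated by $\NN_2^1$ on every finite set.
\end{example}

The last two examples concern Theorem~\ref{thm:universal}. Here $d$ is arbitrary and $\gamma>0$ is irrational. A resonant depth is never universal, since a non-zero function supported in a thin spherical shell violates the recurrence in \eqref{eq:recurrence}.

\begin{example}
Let $\KK=\R$, and let $\sigma(x)=x^\gamma\bigl(2+\cos(2\pi\log_2x)\bigr)$ for $x>0$ and $\sigma(x)=0$ for $x\le0$. Then $G=2^\Z$ and $\chi(2)=2^\gamma$, so $G_2=\Gamma=\{1\}$. Three hidden layers are therefore universal, and one is not. The dilates $\sigma(t\,\cdot)$, $t>0$, span a three-dimensional space. Hence $L=2$ is resonant, and two layers are not universal either.
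\end{example}

\begin{example}
Let $\KK=\CC$ and
\[
 \sigma(z)=|z|^{\gamma+i}\,\bigl(2+z/|z|\bigr),\qquad\sigma(0)=0.
\]
Then $G=(0,\infty)$, $\Gamma=\{1\}$ and $\chi(t)=t^{\gamma+i}$. Consequently $G_2=e^{2\pi\Z}$. On this group $\chi(t)=t^\gamma$, so $G_3=\{1\}$. Four hidden layers are therefore universal, while one or two are not. All dilates of $\sigma$ lie in a two-dimensional space, so $L=3$ is resonant. This activation needs exactly four hidden layers.
\end{example}

\appendix
\section{Postponed proofs}

\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

The use of Blaschke products below is modeled on the complex-analytic proof of M\"untz's theorem in \cite{Rudin}. Let $\Lambda=\{n\in P:r^n\in R\}$. Let $e\in M$ be Lebesgue measure, and put $b_a=\delta_1-(a+1)e$ for $a\in\CC$. Then
\[
 \widehat e(s)=\frac1{s+1},\qquad\widehat{b_a}(s)=\frac{s-a}{s+1}.
\]
For finite $A\subset\Lambda$, let $b_A$ be the convolution product of the $b_n$, $n\in A$.

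\medskip\noindent\textbf{Step 1} \emph{(If $\nu\in M$ acts injectively on $R$, then $\nu*R$ is dense in $R$).}
Let $\mu$ be a compactly supported measure annihilating $\nu*R$, and let $h\in R$. The function $f(r)=\int h(rt)\,d\mu(t)$ lies in $R$, and
\[
 (\nu*f)(r)=\int\nu*[h(r\,\cdot)]\,d\mu=0\qquad\text{for all }r\ge0.
\]
Hence $f=0$, so $\int h\,d\mu=f(1)=0$. The Hahn--Banach theorem gives the claim.

The measure $e$ acts injectively on $C_0$, since $(e*f)(r)=r^{-1}\int_0^rf$. If $b_a*f=0$, then $rf(r)=(a+1)\int_0^rf$, so $rf'=af$ and $f$ is a multiple of $r^a$. Thus $b_a$ acts injectively on $R$ unless $\Re a>0$ and $r^a\in R$.

\medskip\noindent\textbf{Step 2} \emph{(For each $P$-admissible $\nu$ there is a finite $A\subset\Lambda$ with $b_A*R\subset\overline{\nu*R}$).}
Write $\widehat\nu(s)=c\prod_{i=1}^m(s-a_i)\big/\prod_{j=1}^{m'}(s-a'_j)$ in lowest terms. Since $\widehat\nu$ is bounded, $m\le m'$. Comparing Mellin transforms gives
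\[
 \nu*b_{a'_1}*\dots*b_{a'_{m'}}=c\;e^{*(m'-m)}*b_{a_1}*\dots*b_{a_m}.
\]
Let $A=\{a_1,\dots,a_m\}\cap\Lambda$. By admissibility, each $b_n$ with $n\in A$ occurs exactly once on the right, and all other factors there act injectively on $R$. By Step 1, the product of those other factors has dense range in $R$. Since $b_A$ acts continuously, the claim follows.

\medskip\noindent\textbf{Step 3} \emph{(A measure that maps $R$ into its core).}
For admissible $\nu$, the space $\nu*R$ contains $r^n$ for all but finitely many $n\in\Lambda$. If $\sum_{n\in\Lambda}1/n$ diverged, M\"untz's theorem would give $R^\flat=C_0$. So the sum converges. For $\Lambda'\subset\Lambda$ and $y\in\R$,
\[
 |B_{\Lambda'}'(iy)|\le\sum_{n\in\Lambda'}\frac{2n}{n^2+y^2}\le\sum_{n\in\Lambda}\frac2n<\infty.
\]
Therefore the two functions
\begin{equation}\label{eq:sobolev}
 y\mapsto B_{\Lambda'}(iy)^{\pm1}/(1+iy)
\end{equation}
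lie in $L^2(\R)$ together with their derivatives. By Plancherel's theorem and the Cauchy--Schwarz inequality, they are Fourier transforms of functions in $L^1(\R)\cap L^2(\R)$. Since $B_{\Lambda'}(s)/(s+1)\in H^2$, the function belonging to the sign $+$ is supported in $[0,\infty)$, by the Paley--Wiener theorem. The substitution $t=\exp(-x)$ turns it into a measure $\theta_{\Lambda'}\in M$ with Mellin transform $B_{\Lambda'}(s)/(s+1)$.

For finite $A\subset\Lambda$, we have
\[
 \widehat{\theta_\Lambda}(s)=\pm\,\widehat{b_A}(s)\;\widehat{\theta_{\Lambda\setminus A}}(s)\prod_{n\in A}\frac{s+1}{s+n},
\]
and $(s+1)/(s+n)$ is the Mellin transform of $\delta_1+(1-n)t^{n-1}dt$. So $\theta_\Lambda*R\subset b_A*R$ for every such $A$. Step 2 now gives $\theta_\Lambda*R\subset R^\flat=\{0\}$.

\medskip\noindent\textbf{Step 4} \emph{(Conclusion).}
Let $\mu$ be a complex measure on some interval $(0,T]$ that annihilates all $r^n$, $n\in\Lambda$. By the Hahn--Banach theorem, it suffices to show that $\mu$ annihilates $R$. Let $\mu_1\in M$ be its image under $t\mapsto t/T$. Then $\widehat{\mu_1}\in H^\infty$ vanishes on $\Lambda$, so
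\[
 F(s):=\frac{\widehat{\mu_1}(s)}{(s+1)B_\Lambda(s)}\in H^2.
\]
The boundary function of $F$ is the Fourier transform of a finite measure times the function in \eqref{eq:sobolev} with $\Lambda'=\Lambda$ and the sign $-$. It is thus the Fourier transform of an element of $L^1(\R)\cap L^2(\R)$. As in Step 3, $F=\widehat\zeta$ for some $\zeta\in M$. Comparing transforms gives $e*e*\mu_1=\zeta*\theta_\Lambda$. Hence $e*e*\mu_1*h=0$ for every $h\in R$. Since $e$ acts injectively, $\mu_1*h=0$. Evaluating at $T$ yields $\int h\,d\mu=0$. \qed

\subsection{Proof of Lemma~\ref{lem:groups}}\label{app:groups}

Fix $t_0$ with $\sigma(t_0)\ne0$. Then $G$ is defined in $\KK^*$ by the closed condition $\sigma(\lambda t)\sigma(t_0)\equiv\sigma(\lambda t_0)\sigma(t)$, and $\chi(\lambda)=\sigma(\lambda t_0)/\sigma(t_0)$ is continuous. Clearly $G$ is a group and $\chi$ is a homomorphism. The same properties follow for $G_L$ and $\chi_L$ by induction. The group $\Gamma$ is either $\TT$ or the group of all $n$-th roots of unity for some $n$, so every continuous homomorphism $\Gamma\to\KK^*$ maps it into itself. In particular, $\Gamma\subset G_L$ for all $L$. For $L\ge1$, the modulus identifies $G_L/\Gamma$ with a closed subgroup $|G_L|$ of $(0,\infty)$.

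\medskip\noindent\textbf{Part a).}
Choose $\lambda\in G$ with $|\lambda|<1$. Then $\chi(\lambda)^n\sigma(t)=\sigma(\lambda^nt)\to\sigma(0)$. If $\sigma(0)\ne0$, then $\chi\equiv1$, and $\sigma$ would be constant. Thus $\sigma(0)=0$ and $|\chi(\lambda)|<1$. The continuous homomorphism $|\chi|$ factors through $|G|$, so it is a power $|\lambda|^\gamma$, and $\gamma>0$.

\medskip\noindent\textbf{Part b).}
The definition gives $G_{L+1}=\{\lambda\in G:\chi(\lambda)\in G_L\}$. Hence $\chi$ induces an injection
\begin{equation}\label{eq:inject}
 G_{L+1}/G_{L+2}\longrightarrow G_L/G_{L+1},
\end{equation}
and the claim follows.

\medskip\noindent\textbf{Parts c) and d).}
For $L\ge1$, let $t_L$ be $2$, $1$ or $0$ according as $|G_L|$ is $(0,\infty)$, infinite cyclic, or trivial. This sequence is non-increasing, and $t_{L+1}=t_L$ holds exactly when $G_L/G_{L+1}$ is finite. By \eqref{eq:inject}, the sequence is constant from its first repetition on. It is therefore constant for $L\ge3$.

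If $\KK=\R$ and $t_1=2$, then taking squares shows $(0,\infty)\subset G$. By connectedness, $\chi$ maps $(0,\infty)$ into itself, so $t_2=2$. Thus over $\R$ the sequence is constant for $L\ge2$. This proves c).

For d), let $L\ge L_\KK$. If $t_{L-1}=0$, then $G_L=G_{L-1}=\Gamma$. If $t_{L-1}=2$, then $t_1=t_2=2$ over either field, so $t_L=2$ and again $G_L=G_{L-1}$. Hence $G_L\ne G_{L-1}$ forces $t_{L-1}=1$. \qed

\end{document}
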